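# ON THE NEGATIVE EIGENVALUES OF THE LAGRANGIAN HESSIAN IN GAUSSIAN TRUST REGION SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

Yuan proved that the Hessian of the Lagrangian has at most one negative eigenvalue at a global solution of a trust region subproblem with two constraints, if the multipliers are unique. We determine how many constraints a bound of this kind can tolerate on Gaussian data. Our problem has $n$ variables, a ball constraint and $m$ homogeneous quadratic inequality constraints. Its matrices are drawn independently from the Gaussian orthogonal ensemble, and its linear term has independent $N(0,\sigma^2)$ coefficients. If $n^{1/3}\ll m\ll n$ and $n\sigma^4/m$ has a finite limit, then with high probability the Hessian has
$$\frac{(2m-n\sigma^4)_+^{3/2}}{12\pi\sqrt n}+o\Big(\frac{m^{3/2}}{\sqrt n}\Big)$$
negative eigenvalues at every local solution. If $\sigma=0$ and $m/n^{1/3}$ has a finite limit, the number at the global solution has a limit law given by the Airy$_1$ point process. The results on global solutions carry over to associated problems whose constraints are concentric ellipsoids.

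*Key words:* Trust region subproblem, quadratic constraints, Hessian of the Lagrangian, random matrices, duality gap.

## 1. Introduction

This paper is concerned with the problem
$$\min_{d\in\mathbb R^n}\ g^{\mathrm T}d+\tfrac12d^{\mathrm T}Bd \tag{1.1}$$
subject to
$$\|d\|_2\le1, \tag{1.2}$$
$$d^{\mathrm T}A_id\le0,\qquad i=1,\dots,m, \tag{1.3}$$
where $B,A_1,\dots,A_m$ are symmetric and $1\le m\le n-2$. It is a relative, with many constraints, of the subproblem of Celis, Dennis and Tapia (1985), which has a ball constraint and one further convex quadratic constraint.

For that subproblem, Yuan (1990) showed that the Hessian of the Lagrangian at a global solution has at most one negative eigenvalue when the multipliers are unique, and that one can occur. He also showed that a Kuhn–Tucker point with a positive semidefinite Hessian is a global solution. Peng and Yuan (1997) treated two general quadratic constraints, and Ai and Zhang (2009) characterized the instances with a duality gap.

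With more constraints, direct sums of Yuan's example have a number of negative eigenvalues proportional to the number of constraints. Such examples are very special, and results on random data suggest that much more is true of typical problems. Burer and Ye (2020) and Wang and Kılınç-Karzan (2020) give random models, different from ours, in which the semidefinite relaxation is exact with high probability when there are sufficiently few constraints. The latter authors use Gaussian matrices and keep $m$ fixed. The rank of the solution of a random semidefinite program is studied by Amelunxen and Bürgisser (2015) and by Esfandiari and Hajiaghayi (2026). These results do not describe the Hessian at a solution of the nonconvex problem once the relaxation has failed, which is our subject.

A GOE matrix is a symmetric matrix whose entries on and above the diagonal are independent centred normal variables, with variance 2 on the diagonal and 1 off it. We assume throughout that $B,A_1,\dots,A_m$ are GOE matrices, that $g\sim N(0,\sigma^2I)$ with $\sigma\ge0$, and that these data are independent. Thus $\sigma$ is approximately $2\|g\|_2/\|B\|_2$.

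By Sard's theorem, almost surely zero is a regular value of $d\mapsto(d^{\mathrm T}A_id)_{i\in S}$ on the unit sphere, for every index set $S$. Hence the gradients of the active constraints are linearly independent at every feasible $d\ne0$. A nonzero local solution therefore has unique multipliers $\lambda\ge0$ and $\mu\in\mathbb R^m_+$, vanishing on the inactive constraints, such that
$$Hd=-g,\qquad H=B+\lambda I+\sum_{i=1}^m\mu_iA_i. \tag{1.4}$$
We write $\nu(d)$ for the number of negative eigenvalues of $H$.

The constraints (1.3) are not convex, but this is immaterial for global solutions. Choose $\varepsilon>0$ so that all the matrices $I+\varepsilon A_i$ are positive definite, and consider
$$\min_{d\in\mathbb R^n}\ g^{\mathrm T}d+\tfrac12d^{\mathrm T}(B-\kappa I)d \tag{1.5}$$
subject to
$$\|d\|_2\le1,\qquad\|(I+\varepsilon A_i)^{1/2}d\|_2\le1,\quad i=1,\dots,m. \tag{1.6}$$
These constraints are of the type studied by Yuan. The two problems have the same set $\mathcal F$ of feasible unit vectors. Suppose that the global solutions of (1.1)–(1.3) lie in $\mathcal F$, which by Lemma 2.2 below holds with high probability when $m/n$ is small.

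Linear independence of the active gradients and compactness give an error bound $\operatorname{dist}(x,\mathcal F)\le L\max_i(x^{\mathrm T}A_ix)_+$ for unit vectors $x$. Since (1.6) implies $\varepsilon d^{\mathrm T}A_id\le1-\|d\|_2^2$, it follows that $\operatorname{dist}(d,\mathcal F)\le L'(1-\|d\|_2^2)$ on the region (1.6). So $\frac12\kappa(1-\|d\|_2^2)$ is an exact penalty, and the two problems have the same global solutions when $\kappa$ exceeds a bound that depends on the data. The unique multipliers of (1.5)–(1.6) are $\lambda+\kappa-\sum_i\mu_i/\varepsilon$ and $\mu_i/\varepsilon$. Its Hessian is therefore the same matrix $H$.

Accordingly we work with (1.1)–(1.3). Section 2 first proves the formula in the abstract, for $n^{1/3}\ll m\ll n$ and $n\sigma^4/m$ tending to a finite limit. For $\sigma=0$ it gives a lower bound that is linear in $m$ when $m/n$ is a small constant. We then find the limit law of $\nu$ at the global solution when $\sigma=0$ and $m/n^{1/3}$ has a finite limit. Section 3 comments on the results.

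Our main tool is the Kac–Rice formula. The device of absorbing a determinant into a GOE matrix of one higher order is due to Fyodorov (2004) and Auffinger, Ben Arous and Černý (2013). Fyodorov and Le Doussal (2014) used it for a quadratic function on a sphere, which is the case $m=0$. Kent-Dobias (2024) applied the formula to a Lagrangian in order to compute the mean Euler characteristic of a set defined by random equations.

## 2. Properties of the random problem

We write $x_\pm=\max(\pm x,0)$ and
$$h=m/n,\qquad V=m^{3/2}/\sqrt n,\qquad\rho=m^{3/2}/n.$$
The letter $C$ denotes positive absolute constants, which may differ from place to place. The principal result is the following.

**Theorem 2.1.** *Let $n\to\infty$, and let $m$ and $\sigma$ depend on $n$ so that*
$$m/n^{1/3}\to\infty,\qquad m/n\to0,\qquad n\sigma^4/m\to\gamma\in[0,\infty). \tag{2.1}$$
*For every $\epsilon>0$ there is $c>0$, depending only on $\epsilon$ and $\gamma$, such that the following holds for all large $n$ with probability at least $1-e^{-cV}$. Every local solution $d$ of* (1.1)–(1.3) *has unit length and satisfies*
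$$\Big|\frac{\nu(d)}V-\frac{(2-\gamma)_+^{3/2}}{12\pi}\Big|\le\epsilon. \tag{2.2}$$

We use five known facts about the eigenvalues $\theta_1>\dots>\theta_N$ of a GOE matrix of order $N$. Statements without a reference can be found in Anderson, Guionnet and Zeitouni (2010).

**(R1)** The joint density is proportional to $\prod_{i<j}(\theta_i-\theta_j)\exp(-\sum\theta_j^2/4)$. The empirical distribution of the $\theta_j/\sqrt N$ tends in probability to the semicircle law on $[-2,2]$. We have $\mathbb E\theta_1\le2\sqrt N$, and each $\theta_j$ exceeds its mean, or its median, by $u>0$ with probability at most $e^{-u^2/4}$ (Davidson and Szarek, 2001).

**(R2)** For $0<u\le1$, $\mathbb P(\theta_1\le2\sqrt N(1-u))\le C\exp(-N^2u^3/C)$ (Ledoux and Rider, 2010).

**(R3)** Superimpose the spectra of independent GOE matrices of orders $N$ and $N+1$. The points in even positions are distributed as the spectrum of a GUE matrix $U$, with density proportional to $\prod_{i<j}(x_i-x_j)^2\exp(-\sum x_j^2/2)$ (Forrester and Rains, 2001).

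**(R4)** For $0\le u<1$, the number of eigenvalues of $U$ above $2u\sqrt N$ is distributed as a sum of independent Bernoulli variables. Its mean differs by at most $C$ from $\frac{2N}\pi\int_u^1\sqrt{1-x^2}\,dx$ (Götze and Tikhomirov, 2005). Its variance is $O(\log(N(1-u)^{3/2}))$ when $N(1-u)^{3/2}\to\infty$ (Gustavsson, 2005). Further (Haagerup and Thorbjørnsen, 2003),
$$\mathbb E\operatorname{tr}e^{tU}=e^{t^2/2}\sum_{j=0}^{N-1}\binom N{j+1}\frac{t^{2j}}{j!}. \tag{2.3}$$

**(R5)** Any fixed number of the variables $N^{1/6}(\theta_j-2\sqrt N)$, $j=1,2,\dots$, converge jointly in distribution to the points $a_1>a_2>\cdots$ of the Airy$_1$ process, and $a_j\to-\infty$. This process has correlation densities, so the differences $a_1-a_j$, $j\ge2$, have no atoms (Soshnikov, 1999; Ramírez, Rider and Virág, 2011).

The proof of the theorem rests on four lemmas. The first disposes of solutions inside the ball.

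**Lemma 2.2.** *There is an absolute constant $h_0>0$ such that, if $m\le h_0n$ and $n$ is large, then with probability at least $1-e^{-n/C}$ every local solution of* (1.1)–(1.3) *has unit length.*

**Proof.** Put $A_{m+1}=B$. For a unit vector $t\in\mathbb R^{m+1}$, the matrix $A(t)=\sum t_iA_i$ is a GOE matrix. If $h_0$ is small, the median of its $(m+1)$th smallest eigenvalue is below $-\frac32\sqrt n$. By (R1), this eigenvalue is at most $-\sqrt n$ and $\|A(t)\|_2\le3\sqrt n$, except with probability $3e^{-n/16}$.

For small $h_0$, these bounds hold with probability at least $1-e^{-n/C}$ on a whole $\frac18$-net of the unit sphere, which needs at most $17^{m+1}$ points. Then $\|A(t)\|_2\le4\sqrt n$ for every unit $t$, and the eigenvalue is at most $-\frac12\sqrt n$. Thus every nonzero combination of $A_1,\dots,A_{m+1}$ has more than $m$ negative eigenvalues. We assume that this event occurs.

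At a local solution with $0<\|d\|_2<1$, the second order necessary condition makes $B+\sum\mu_iA_i$ positive semidefinite on a subspace of codimension at most $m$. This is impossible.

It remains to exclude $d=0$. Let $\mathcal F_j$ be the set of unit vectors that satisfy the first $j$ constraints (1.3), so that $\mathcal F_0$ is the sphere. Suppose that $j\le m$ and $\mathcal F_j\neq\emptyset$. Let $x$ minimize $x^{\mathrm T}A_{j+1}x$ on $\mathcal F_j$, with value $\omega$. For suitable multipliers, the matrix $A_{j+1}+\sum_{i\le j}\mu_iA_i-\omega I$ annihilates $x$ and is positive semidefinite on the tangent space of the active constraints. It therefore has at most $j$ negative eigenvalues, which forces $\omega<0$.

By induction there is $x\in\mathcal F_m$ with $x^{\mathrm T}Bx<0$. The objective decreases from the origin along $x$ or along $-x$, so the origin is not a local solution. □

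Call a feasible unit vector $d$ a *second order point* if it satisfies the Kuhn–Tucker conditions and $H$ is positive semidefinite on the orthogonal complement of $d$ and the active vectors $A_id$. Every local solution of unit length is such a point. Let $\nu_\perp(d)$ be the number of negative eigenvalues of the form $H$ restricted to $d^\perp$. Then
$$\nu_\perp(d)\le\nu(d)\le\nu_\perp(d)+1. \tag{2.4}$$
If $\sigma=0$, then $Hd=0$ and so $\nu(d)=\nu_\perp(d)$.

We count second order points by means of a single GOE matrix $G$ of order $n$. Fix $0\le k\le m$ and put $N=n-k$. Let $G'$ be the leading $N\times N$ submatrix of $G$, with eigenvalues $\theta_1>\dots>\theta_N$. Let $v\in\mathbb R^N\subseteq\mathbb R^n$ be an eigenvector of $G'$ for $\theta_1$. Define $J_k$ to be the number of negative eigenvalues of the form $\theta_1I-G$ restricted to $v^\perp$. If $Z(y)$ is the number of eigenvalues of $G$ above $y$, interlacing gives
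$$Z(\theta_1)-1\le J_k\le Z(\theta_1). \tag{2.5}$$

For $\mu\in\mathbb R^k$ write $s=(1+\|\mu\|_2^2)^{1/2}$. Put $w_k(y)=0$ for $y<0$, and for $y\ge0$ put
$$w_k(y)=K_k\frac{1+\sigma^2}{\sqrt{1+\sigma^2/2}}\int_{\mathbb R^k}\frac{s^N}{(s^2+\sigma^2)^{(n+1)/2}}\exp\Big(\frac{y^2}4-\frac{s^2y^2}{4+2\sigma^2}\Big)d\mu, \tag{2.6}$$
where $K_k=(2/\pi)^{k/2}\,\Gamma(\frac{n+1}2)/\Gamma(\frac{N+1}2)$. For $k=0$ the integral means the value of the integrand at $s=1$.

**Lemma 2.3.** *For every set $\mathcal J$ of integers, the expected number of second order points with $\nu_\perp(d)\in\mathcal J$ is*
$$2\sum_{k=0}^m\binom mk2^{-m}\,\mathbb E\big[w_k(\theta_1)\mathbf 1\{J_k\in\mathcal J\}\big]. \tag{2.7}$$

**Proof.** We use the Kac–Rice formula in the following form (see Azaïs and Wschebor, 2009, Chapter 6). Let $X$ be a nondegenerate Gaussian vector, and let $p$ range over a Riemannian manifold of dimension $l$. Let $F(p,X)\in\mathbb R^l$ be smooth, and affine and onto in $X$ for each $p$. Then, for Borel $f\ge0$,
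$$\mathbb E\sum_{p:\,F(p,X)=0}f(p,X)=\int\phi_p(0)\,\mathbb E\big[\,|\det D_pF|\,f(p,X)\ \big|\ F(p,X)=0\big]\,dp, \tag{2.8}$$
where $\phi_p$ is the density of $F(p,X)$. In this finite dimensional setting, (2.8) is the coarea formula on the manifold $F=0$.

Fix an active set $S$ with $k$ elements. Apply (2.8) with $p=(d,\lambda,\mu)\in\mathbb S^{n-1}\times\mathbb R\times\mathbb R^S$ and
$$F=\big(Hd+g,\ (\tfrac12d^{\mathrm T}A_id)_{i\in S}\big).$$
Let $f$ be the indicator that $p$ is a second order point with active set $S$ and $\nu_\perp\in\mathcal J$. By orthogonal invariance we may take $d=e_1$. Then
$$\phi_p(0)=\pi^{-k/2}\,\frac{\exp(-\lambda^2/(4+2\sigma^2))}{\sqrt{2\pi(2+\sigma^2)}}\,\big(2\pi(s^2+\sigma^2)\big)^{-(n-1)/2}. \tag{2.9}$$
The three factors come from the constraints, the first component of $Hd+g$, and its other components.

Put $y=\lambda/s$. The restriction of $H$ to $e_1^\perp$ is $H_\perp=s(yI-M)$, where $M$ is a GOE matrix of order $n-1$. It is independent of $g$ and of the first columns of all the data matrices. Let $W$ be the $(n-1)\times k$ matrix whose columns are the vectors $A_ie_1$, $i\in S$, without their first entries. At a zero of $F$, expansion along the column belonging to $\lambda$ gives
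$$|\det D_pF|=\Big|\det\begin{pmatrix}H_\perp&W\\W^{\mathrm T}&0\end{pmatrix}\Big|=\det(W^{\mathrm T}W)\,|\det H_T|,$$
where $H_T$ is the restriction of $H_\perp$ to $\ker W^{\mathrm T}$, a space of dimension $N-1$.

Given $F=0$, the rows of $W$ are independent centred normal vectors with covariance $I-\mu\mu^{\mathrm T}/(s^2+\sigma^2)$. Hence
$$\mathbb E[\det(W^{\mathrm T}W)\mid F=0]=\frac{1+\sigma^2}{s^2+\sigma^2}\,\frac{\Gamma(n)}{\Gamma(N)}.$$
Since $M$ is orthogonally invariant and independent of $W$, we may take $\ker W^{\mathrm T}$ to be the span of the first $N-1$ coordinates. Let $M'$ be the corresponding submatrix of $M$, and put
$$\Psi(y)=\mathbb E\big[\det(yI-M')\,\mathbf 1\{M'\preceq yI\}\,\mathbf 1\{\operatorname{ind}(yI-M)\in\mathcal J\}\big],$$
where ind counts negative eigenvalues. Each constraint outside $S$ holds strictly with probability $\frac12$, independently of everything else. For $\lambda\ge0$ and $\mu\ge0$, the conditional expectation in (2.8) is therefore
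$$2^{-(m-k)}\,\frac{1+\sigma^2}{s^2+\sigma^2}\,\frac{\Gamma(n)}{\Gamma(N)}\,s^{N-1}\Psi(y), \tag{2.10}$$
and otherwise it is zero.

Next apply (2.8) to $G'v-yv$ on $\mathbb S^{N-1}\times\mathbb R$, counting the two unit eigenvectors of the largest eigenvalue. For any Borel $w\ge0$ this gives
$$\mathbb E[w(\theta_1)\mathbf 1\{J_k\in\mathcal J\}]=\frac{|\mathbb S^{N-1}|}{2\sqrt{4\pi}\,(2\pi)^{(N-1)/2}}\int w(y)e^{-y^2/4}\Psi(y)\,dy. \tag{2.11}$$

We integrate the product of (2.9) and (2.10), using $d\lambda=s\,dy$. The integral over $\mu\ge0$ is $2^{-k}$ times the integral over $\mathbb R^k$. The duplication formula for $\Gamma$ gives
$$\frac{|\mathbb S^{n-1}|}{|\mathbb S^{N-1}|}\,\pi^{-k/2}(2\pi)^{-k/2}\,\frac{\Gamma(n)}{\Gamma(N)}=K_k.$$
Comparison with (2.11) shows that $S$ contributes $2^{1-m}\mathbb E[w_k(\theta_1)\mathbf 1\{J_k\in\mathcal J\}]$. Summing over $S$ yields (2.7). □

The next lemma bounds the weight. Its proof exhibits a cancellation of two terms of size $k\sigma^2$, each of which would affect the constant in (2.2).

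**Lemma 2.4.** *Let $h$ and $\sigma$ be at most a sufficiently small absolute constant. Put*
$$q=\frac{\sigma^2}{2+\sigma^2},\qquad\delta=\sigma^2+m\sigma^4+\rho+\rho^2.$$
*If $y\ge\sqrt{3N}$ and $x=y^2/4-N$, then*
$$\log w_k(y)\le qx-\tfrac13nq^3+C(hx_-+\delta). \tag{2.12}$$
*If $y<\sqrt{3N}$, then $w_k(y)\le\exp(Cn\log n)$.*

**Proof.** Write $r=\|\mu\|_2^2$ and $p=(k+1)/2$. Let $T$ have the gamma distribution with shape $p$ and scale 1, so that $(1+r)^{-p}=\mathbb Ee^{-rT}$. For $a\ge0$ define
$$\Omega(a)=K_k\int_{\mathbb R^k}(1+r)^{-p}e^{-ar}d\mu=\pi^{k/2}K_k\,\mathbb E(a+T)^{-k/2}.$$
The inequality $(\log\Gamma)'(u)\le\log u$ and the concavity of the logarithm give
$$\pi^{k/2}K_k\le(N+p+\tfrac12)^{k/2}.$$
Since $\mathbb ET^{-k/2}=\sqrt\pi/\Gamma(p)\le3$, we have $\Omega(0)\le3(n+1)^{k/2}$. The last assertion now follows from $w_k(y)\le2e^{y^2/4}\Omega(0)$ for $y\ge0$.

Let $N/2\le a\le N$, and put $\tau=k/(a+p)$ and $\Xi=e^{\tau(p-T)}$. As $(T-p)/(a+p)\ge-\frac12$, we have
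$$\Big(\frac{a+T}{a+p}\Big)^{-k/2}\le\max(1,\Xi)\le1+|\Xi-1|.$$
Also $\mathbb E\Xi\ge1$ and $\mathbb E\Xi^2=e^{2\tau p}(1+2\tau)^{-p}\le e^{2p\tau^2}\le e^{C\rho^2}$. The mean of the right hand side is thus at most
$$1+(e^{C\rho^2}-1)^{1/2}\le e^{C(\rho+\rho^2)}.$$
Consequently
$$\log\Omega(a)\le\frac{k(N-a)}{2a}+C(\rho+\rho^2). \tag{2.13}$$

In (2.6), the argument of the exponential is $(N+x)(q-(1-q)r)$. Further,
$$\frac{s^N}{(s^2+\sigma^2)^{(n+1)/2}}=(1+r)^{-p}\Big(1+\frac{\sigma^2}{1+r}\Big)^{-(n+1)/2},$$
and $\log(1+\sigma^2/(1+r))\ge\log(1+\sigma^2)-\sigma^2r$. As $q\le\sigma^2/2$, we obtain
$$w_k(y)\le(1+\sigma^2)^{-(n-1)/2}e^{q(N+x)}\,\Omega(a),\qquad a=N-(n+1)\sigma^2-x_-. \tag{2.14}$$

Here $N/2\le a\le N$ because $x\ge-N/4$, and $(n+1)/a\le1+C(h+\sigma^2+x_-/n)$. Using $2mh\sigma^2\le m\sigma^4+\rho^2$, we deduce from (2.13) that
$$\log\Omega(a)\le\tfrac12k\sigma^2+C(hx_-+\delta).$$
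On the other hand, $\log(1+\sigma^2)=\log\frac{1+q}{1-q}\ge2q+\frac23q^3$. So the logarithm of the other two factors in (2.14) is at most
$$qx-qk-\tfrac13nq^3+C\sigma^2.$$
Since $\frac12\sigma^2-q\le\frac14\sigma^4$, the sum of these bounds gives (2.12). □

We now put $Y=(\theta_1)_+^2/4-N$ and estimate the tails of $Y$ and $Z$. The use of (R3) to pass from the GUE to the GOE follows O'Rourke (2010).

**Lemma 2.5.** *We have*
$$\mathbb P(Y\le-x)\le C\exp(-x^3/(Cn)),\qquad0<x\le N, \tag{2.15}$$
$$\mathbb P(Y\ge x)\le\exp\Big(-\frac23\Big(1-\frac{2x}N\Big)\frac{x^{3/2}}{\sqrt N}\Big),\qquad N^{1/3}\le x\le N/4, \tag{2.16}$$
$$\mathbb P(Y\ge x)\le e^{-x/20},\qquad x\ge N/4. \tag{2.17}$$
*Let $\varphi(b)=\frac2{3\pi}b_+^{3/2}$. Under* (2.1), *for fixed $b>0$ and $\eta>0$,*
$$V^{-1}\log\mathbb P\big(|Z(2\sqrt{n-bm})-\varphi(b)V|>\eta V\big)\to-\infty. \tag{2.18}$$

**Proof.** Inequality (2.15) follows from (R2) and $\sqrt{N-x}\le\sqrt N(1-x/(2N))$. Inequality (2.17) follows from (R1), because $(\sqrt{N+x}-\sqrt N)^2\ge x/20$ when $x\ge N/4$.

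Fix a threshold. Let $Z_O$ and $Z_U$ count the eigenvalues above it of a GOE and a GUE matrix of the same order. By interlacing, the count for the larger matrix in (R3) exceeds an independent copy of $Z_O$ by 0 or 1. Hence, for every integer $j$,
$$\mathbb P(Z_O\ge j)^2\le\mathbb P(Z_U\ge j),\qquad\mathbb P(Z_O\le j)^2\le\mathbb P(Z_U\le j). \tag{2.19}$$

For order $n$ and threshold $2\sqrt{n-bm}$, (R4) gives $\mathbb EZ_U=(\varphi(b)+o(1))V$ and $\operatorname{Var}Z_U=o(V)$. A sum of independent Bernoulli variables satisfies
$$\log\mathbb Ee^{t(Z_U-\mathbb EZ_U)}\le e^{|t|}\operatorname{Var}Z_U.$$
Markov's inequality with arbitrarily large fixed $|t|$, together with (2.19), proves (2.18).

For $0<t<2\sqrt N$, a residue calculation turns (2.3) into
$$\mathbb E\operatorname{tr}e^{tU}=\frac1{2\pi\mathrm it}\oint_{|z|=\sqrt N}e^{tz}\Big(\frac{z+t/2}{z-t/2}\Big)^Ndz.$$
Put $z=\sqrt Ne^{\mathrm i\omega}$ and expand the logarithm of the quotient in powers of $t/(2z)$. The modulus of the integrand is at most $\exp(2t\sqrt N\cos\omega+R)$, where
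$$R=\frac{t^3}{12\sqrt N\,(1-t^2/(4N))}.$$
The mean over $\omega$ of $e^{u\cos\omega}$ is at most $u^{-1/2}e^u$ for $u>0$. Therefore
$$\mathbb E\operatorname{tr}e^{tU}\le N^{1/4}t^{-3/2}\exp(2t\sqrt N+R).$$

Take $t=2\sqrt x$ with $N^{1/3}\le x\le N/4$, so that the prefactor is at most one. We have $2\sqrt{N+x}\ge2\sqrt N+(1-x/(4N))x/\sqrt N$. By Markov's inequality, $U$ has an eigenvalue above $2\sqrt{N+x}$ with probability at most
$$\exp\Big(-\frac{x^{3/2}}{\sqrt N}\Big[2-\frac x{2N}-\frac{2}{3(1-x/N)}\Big]\Big).$$
The bracket is at least $\frac43(1-2x/N)$. Now (2.19) with $j=1$ gives (2.16). □

**Proof of Theorem 2.1.** For an event $\mathcal E$ write $Q_k(\mathcal E)=\mathbb E[w_k(\theta_1)\mathbf 1_{\mathcal E}]$. All the estimates below are uniform in $0\le k\le m$. With $\beta=\sqrt\gamma$, the assumptions (2.1) imply
$$V\to\infty,\quad V=o(m),\quad hm+\delta=o(V),\quad\frac{qm}V\to\frac\beta2,\quad\frac{nq^3}{3V}\to\frac{\beta^3}{24}. \tag{2.20}$$
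Fix $0<\eta<1$, and let $\mathcal E$ be the event $|Y/m-\gamma/4|\le\eta$. We claim that, for large $n$,
$$Q_k(\mathcal E^c)\le e^{-c_1V}, \tag{2.21}$$
where $c_1>0$ depends only on $\eta$ and $\gamma$. We divide the range of $Y$ into four parts.

First, the last assertion of Lemma 2.4 and (2.15) give
$$Q_k(Y<-N/4)\le e^{-n^2/C}. \tag{2.22}$$

Second, cut the range $-N/4\le Y\le-\eta m$ into intervals of length at most $\eta m$. As $m^3/n=V^2$, (2.12) and (2.15) bound its $Q_k$-measure by
$$\sum_{j\ge1}C\exp\big(C\delta+C(j+1)hm-j^3\eta^3V^2/C\big).$$
This is at most $e^{-V}$ for large $n$.

Third, choose an integer $L\ge9(\beta+2)^2$. For large $n$ and all $j\ge L$, (2.16) and (2.17) give
$$\mathbb P(Y\ge jm)\le e^{-j\sqrt LV/3}\le e^{-(\beta+2)jV}.$$
On $jm\le Y\le(j+1)m$, (2.12) bounds the weight by $e^{(\beta+1)jV+C\delta}$. Summing over $j$, we find $Q_k(Y\ge Lm)\le e^{-V}$.

Fourth, consider the part of $\mathcal E^c$ on which $-\eta m\le Y\le Lm$. It contains negative values of $Y$ only if $\beta>0$, and at those values the weight is at most $\exp(-(\beta^3/24-o(1))V)$. For fixed $\xi\ge0$ and $\tau>0$, (2.12), (2.16) and (2.20) give
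$$Q_k(\xi m\le Y\le(\xi+\tau)m)\le\exp\big((\Phi(\xi)+\tfrac12\beta\tau+o(1))V\big),$$
where
$$\Phi(\xi)=\tfrac12\beta\xi-\tfrac23\xi^{3/2}-\tfrac1{24}\beta^3.$$
The function $\Phi$ is strictly concave on $[0,\infty)$. Its maximum value is zero and is attained at $\xi=\beta^2/4=\gamma/4$. So $\Phi$ has a negative upper bound on the set $\{0\le\xi\le L:\ |\xi-\gamma/4|\ge\eta\}$. Covering this set by finitely many sufficiently short intervals completes the proof of (2.21).

On $\mathcal E$ the weight is at most $e^{c_2V}$, where $c_2$ depends only on $\gamma$. The total mass of $Q_k$ is therefore at most $e^{c_2V}+1$. The values of $k$ with $|k/m-\frac12|>\eta$ have binomial probability at most $2e^{-2\eta^2m}$. Since $V=o(m)$, they contribute at most $e^{-V}$ to (2.7).

Suppose now that $|k/m-\frac12|\le\eta$ and that $\mathcal E$ occurs. With $b^*=(2-\gamma)/4$ we have
$$\theta_1=2\sqrt{n-k+Y}=2\sqrt{n-bm}\quad\text{for some }b\text{ with }|b-b^*|\le2\eta.$$
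Put $b_1=b^*-2\eta$ and $b_2=b^*_++2\eta$. Choose $\eta$ so small that $\varphi(b_1)$ and $\varphi(b_2)$ are within $\epsilon/3$ of $\varphi(b^*)$. By (2.5),
$$Z(2\sqrt{n-b_1m})-1\le J_k\le Z(2\sqrt{n-b_2m}).$$
Apply (2.18) at $b_2$, and also at $b_1$ if $b_1>0$. If $b_1\le0$, the bound $J_k\ge0$ suffices. We find that the part of $\mathcal E$ on which $|J_k-\varphi(b^*)V|>\epsilon V-1$ has probability at most $e^{-(c_2+1)V}$ for large $n$. Its $Q_k$-measure is thus at most $e^{-V}$.

By Lemma 2.3, the expected number of second order points with $|\nu_\perp-\varphi(b^*)V|>\epsilon V-1$ is at most $2e^{-c_1V}+3e^{-V}$. Since $\varphi(b^*)=(2-\gamma)_+^{3/2}/(12\pi)$, the theorem follows from Markov's inequality, (2.4) and Lemma 2.2. □

The theorem also gives a lower bound when $m$ is proportional to $n$.

**Corollary 2.6.** *Let $\sigma=0$. There are positive absolute constants $\alpha_0$, $V_0$ and $c$ with the following property. If $m\le\alpha_0n$ and $V\ge V_0$, then with probability at least $1-e^{-cV}$ every local solution has unit length and satisfies*
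$$0.07\,m\sqrt{m/n}\le\nu(d)\le0.08\,m\sqrt{m/n}.$$

**Proof.** For $\gamma=0$ the constant in (2.2) is $1/(3\sqrt2\,\pi)=0.0750\ldots$. Take $c$ from Theorem 2.1 with $\epsilon=0.004$. If the assertion failed with $\alpha_0=1/j$ and $V_0=j$ for every $j$, the offending pairs $(m,n)$ would satisfy (2.1) and contradict that theorem. □

We turn to the case $m=O(n^{1/3})$. Here an error of one in (2.5) matters, so $J_k$ has to be found more precisely.

**Lemma 2.7.** *If $n\to\infty$ and $k/n^{1/3}\to z\in[0,\infty)$, then $J_k$ converges in distribution to $\#\{j\ge2:\ a_1-a_j<z\}$.*

**Proof.** As $J_0=0$, we may assume that $k\ge1$. Put $D_j=\theta_1-\theta_j$ for $j\ge2$. We first show that
$$N^{-1/2}\sum_{j\ge2}D_j^{-1}\to1\quad\text{in probability}. \tag{2.23}$$
A finer result is given by Landon and Sosoe (2022), but a short argument is enough here.

The logarithmic derivative of the density in (R1) with respect to $\theta_1$ is $\sum D_j^{-1}-\theta_1/2$. The density vanishes at $\theta_1=\theta_2$ and at infinity, so
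$$\mathbb E\sum_{j\ge2}D_j^{-1}=\tfrac12\mathbb E\theta_1\le\sqrt N.$$
On the other hand, $\theta_1/\sqrt N\to2$ in probability, and the integral of $(2+u-x)^{-1}$ against the semicircle law tends to 1 as $u\downarrow0$. Hence the left side of (2.23) exceeds any fixed number below 1 with probability tending to one. It is nonnegative and has mean at most 1, so (2.23) follows.

Use the eigenvectors of $G'$ as the first $N$ basis vectors. On $v^\perp$, the form $\theta_1I-G$ has the positive definite leading block $\operatorname{diag}(D_2,\dots,D_N)$. So $J_k$ is the number of negative eigenvalues of the Schur complement
$$\Sigma=\theta_1I_k-G''-\sum_{j\ge2}D_j^{-1}u_ju_j^{\mathrm T}.$$
Here $G''$ is a GOE matrix of order $k$, and the $u_j$ are independent standard normal vectors in $\mathbb R^k$, independent of $G'$. For fixed $L$ put
$$P_L=n^{-1/2}\sum_{j=2}^LD_j^{-1}u_ju_j^{\mathrm T},\qquad R_L=n^{-1/2}\sum_{j>L}D_j^{-1}(u_ju_j^{\mathrm T}-I_k).$$
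In probability, $\|G''\|_2=O(\sqrt k)$, and $\sum_{j=2}^LD_j^{-1}=O(n^{1/6})$ by (R5). Thus (2.23) gives
$$\|n^{-1/2}\Sigma-(I_k-P_L-R_L)\|_2\to0\quad\text{in probability}. \tag{2.24}$$

Let $e_L=k/(\sqrt nD_{L+1})$. Bernstein's inequality for weighted sums of $\chi^2$ variables, applied on a $\frac14$-net of at most $9^k$ unit vectors, gives
$$\mathbb E\big[\|R_L\|_2\mid G'\big]\le\frac C{\sqrt n}\Big[\Big(k\sum_{j>L}D_j^{-2}\Big)^{1/2}+\frac k{D_{L+1}}\Big]\le C\Big[\Big(\frac{e_L}{\sqrt n}\sum_{j\ge2}D_j^{-1}\Big)^{1/2}+e_L\Big].$$
By (R5), $e_L$ converges in distribution to $z/(a_1-a_{L+1})$, which tends to zero as $L\to\infty$. Hence, for every $\tau>0$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb P(\|R_L\|_2>\tau)=0. \tag{2.25}$$

The nonzero eigenvalues of $P_L$ are those of the matrix with entries $u_i^{\mathrm T}u_j/\sqrt{nD_iD_j}$, $2\le i,j\le L$. Since $u_i^{\mathrm T}u_j/n^{1/3}\to z\delta_{ij}$ in probability, this matrix converges in distribution to $\operatorname{diag}(z/(a_1-a_j))$.

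Let $0<\tau<\frac12$. By (2.24) and (2.25), $J_k$ lies between the numbers of eigenvalues of $P_L$ above $1+2\tau$ and above $1-2\tau$, except on an event whose probability vanishes as $n\to\infty$ and then $L\to\infty$. Almost surely the numbers $z/(a_1-a_j)$ tend to zero and none of them equals 1. Letting $\tau\downarrow0$ proves the lemma. □

**Theorem 2.8.** *Let $\sigma=0$, $n\to\infty$ and $m/n^{1/3}\to\zeta\in[0,\infty)$. The global solution $d^*$ of* (1.1)–(1.3) *is almost surely unique up to sign, and it has unit length with probability tending to one. Moreover*
$$\nu(d^*)\ \longrightarrow\ \nu_\zeta=\#\{j\ge2:\ a_1-a_j<\zeta/2\}$$
*in distribution. In particular, the probability that $H$ is positive semidefinite at $d^*$ tends to $\mathbb P(a_1-a_2>\zeta/2)$.*

**Proof.** The optimal value is a finite concave function of $B$, and $\frac12dd^{\mathrm T}$ is a supergradient of it for every global solution $d$. A concave function is differentiable almost everywhere, which gives uniqueness up to sign. Lemma 2.2 gives the assertion about the length.

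We have $q=0$, $\delta\to0$ and $hn^{1/3}\to0$. By (2.15), every exponential moment of $Y_-/n^{1/3}$ is bounded uniformly in $n$ and $k$. Therefore (2.12) and (2.22) imply
$$\max_{0\le k\le m}\mathbb E\,(w_k(\theta_1)-1)_+\to0.$$
When $\|d^*\|_2=1$, both $d^*$ and $-d^*$ are second order points with $\nu_\perp=\nu(d^*)$. So for any set $\mathcal J$ of integers, Lemma 2.3 gives
$$\mathbb P(\nu(d^*)\in\mathcal J)\le\sum_{k=0}^m\binom mk2^{-m}\,\mathbb P(J_k\in\mathcal J)+o(1).$$

Under the binomial weights, $k/n^{1/3}\to\zeta/2$ in probability. For integer valued variables, convergence in distribution is convergence in total variation. Hence Lemma 2.7 shows that the right hand side tends to $\mathbb P(\nu_\zeta\in\mathcal J)$. Applying this bound to $\mathcal J$ and to its complement, we obtain $\mathbb P(\nu(d^*)\in\mathcal J)\to\mathbb P(\nu_\zeta\in\mathcal J)$. □

## 3. Discussion

For $\sigma=0$ and $m=o(n)$, the results show how far the conclusions of Yuan (1990) extend on Gaussian data. If $m=o(n^{1/3})$, then with probability tending to one the Hessian at the global solution has no negative eigenvalue, so his sufficient condition identifies that solution. If $m$ is of order $n^{1/3}$, the number of negative eigenvalues is bounded in probability. If $m/n^{1/3}\to\infty$, every fixed bound fails, at all local solutions at once.

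The same threshold governs the duality gap. When the global solution has unit length, the problem has a strictly feasible point, so the Lagrangian dual attains its optimum. As the multipliers are unique, the gap is zero if and only if $\nu(d^*)=0$.

Lemma 2.3 suggests a simple reading of the exponents. About $m/2$ of the constraints are active. When $\sigma=0$, the multiplier of the ball is only just large enough to make $H$ positive semidefinite on the tangent space, where the spectral edge is at $2\sqrt{n-m/2}$. In the whole space the edge is at $2\sqrt n$. The distance between the two edges reaches the eigenvalue spacing $n^{-1/6}$ when $m$ is of order $n^{1/3}$, and the negative eigenvalues of $H$ come from the interval between them. A linear term increases the multiplier and shortens this interval.

The proofs depend on Gaussian data and homogeneous constraints. They concern a gradient that is small compared with the curvature, and the limit law is proved only for $\sigma=0$. When $m/n$ is a small constant, Corollary 2.6 gives the order of $\nu$, but we have not shown that $\nu/m$ has a limit. We also do not know the rate at which the probability of a negative eigenvalue tends to zero for fixed $m\ge2$.
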